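# A Sharp Threshold for Neural Injective Functions on Multisets and Measures via a Converse to the Finite Witness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Using their finite witness theorem, Amir, Gortler, Avni, Ravina and Dym proved that a random analytic network of width $2nd+1$ is moment injective on multisets of $n$ points in $\mathbb R^d$, and that width $2n(d+1)+1$ suffices for measures. Their lower bounds are half as large, and they asked whether the gap can be closed for $d>1$.

We close it for random networks in each fixed dimension. If the width falls short of their bound by $Cn^{1-1/d}$, then almost every network fails to be moment injective on every open set. This holds for multisets when $d\ge2$ and for measures when $d\ge3$. For point clouds in $\mathbb R^3$, the threshold is therefore $6n-O(n^{2/3})$. We also show that any smooth function that beats the bound by a constant factor has linearly many features solving a common differential equation of bounded order.

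The proof constructs nonsingular real solutions of power-sum equations with asymptotically as few unknowns as equations. This removes a factor of two from two further problems: (1) in fixed dimension, shallow analytic networks fit arbitrary labels with $1+o(1)$ parameters per label; and (2) in any fixed number of at least four variables, the maximal Waring rank is asymptotic to the generic rank.

## 1 Introduction

A common way to process a point cloud is to apply one function $f:\Omega\to\mathbb R^m$ to each point and add the results [2]. This gives the *moment*

$$\hat f(\mu)=\sum_i w_if(x_i),\qquad \mu=\sum_i w_i\delta_{x_i},$$

where multisets are the measures whose weights $w_i$ all equal one. Two inputs with the same moment cannot be told apart by later layers. It is therefore important to know how large $m$ must be for $\hat f$ to be injective, in which case $f$ is called *moment injective*.

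For multisets of $n$ real numbers, the answer is $m=n$ [3]. In $\mathbb R^d$, continuous functions need $m\ge nd$ [4], and random polynomials succeed with $m=2nd+1$ [5]. Amir et al. [1] proved the same upper bound for shallow networks

$$f(x)=\sigma(Ax+b),\qquad A\in\mathbb R^{m\times d},\ b\in\mathbb R^m, \tag{1}$$

with any analytic non-polynomial $\sigma$ and almost any $A,b$. For signed measures with at most $n$ atoms, they showed that $2n(d+1)+1$ neurons suffice and that $n(d+1)$ are necessary. Recent work lowers the upper bound to $(2n-1)d$ for sorting-based embeddings [6] and proves lower bounds for universality [7], but leaves the factor of two in place.

Measures have also been studied in topology, where moment injectivity on signed measures with $n$ atoms is called $2n$-regularity. If $d$ is a power of two, every continuous $f$ needs $m\ge 2nd-O(d\log n)$ [8]. The known bounds for other $d$ are weaker [9]. None of these bounds exceeds $2nd$. In the other direction, $(2n-1)d+1$ is attainable when $n\le4$ or $d\le2$, and the analogous value is conjectured to be exact over $\mathbb C$ [10].

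The upper bounds in [1] come from a count. A pair of multisets has $2nd$ parameters, so $2nd+1$ random equations should have no nontrivial solution. The converse is less clear, since real equations can lack nontrivial solutions however many unknowns they have. For example, multisets in $\mathbb R^2=\mathbb C$ are determined by their first $n$ complex power sums, which are only $2n$ real numbers. In this paper we show that random networks enjoy no such saving.

### 1.1 Problem Statement

We treat two settings in parallel. In each, $r$ is the number of parameters of one atom.

- **(S)** Here $d\ge2$, $r=d$, and $\mathcal X_n(\Omega)$ is the set of multisets of exactly $n$ points of $\Omega\subseteq\mathbb R^d$.
- **(P)** Here $d\ge3$, $r=d+1$, and $\mathcal X_n(\Omega)$ is the set of probability measures on $\Omega$ with at most $n$ atoms.

These are subsets of the spaces $\mathcal S_{\le n}(\Omega)$ and $\mathcal M_{\le n}(\Omega)$ of [1], so failure of injectivity on them implies failure on those spaces. In both settings, [1, Theorem 3.3] gives injectivity at $m=2nr+1$. We call this number the *witness bound*.

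**Main Questions:** (a) At what width does a random network become moment injective? (b) What must a function look like to be moment injective well below the witness bound?

## 2 Main Results

Our answer to the first question is that the witness bound is asymptotically exact (Theorem 3.3). The probability of moment injectivity passes from zero to one within a window of $O(n^{1-1/d})$ neurons. The bounds do not depend on the activation, and restricting the inputs to a small ball does not help. Table 1 summarizes the result.

| Inputs | Multisets, $d\ge2$ | Measures, $d\ge3$ |
|---|---|---|
| Almost surely injective [1] | $2nd+1$ | $2n(d+1)+1$ |
| **Almost surely not injective** | $2nd-Cn^{1-1/d}$ | $2n(d+1)-Cn^{1-1/d}$ |
| Lower bound in [1] | $nd$ | $n(d+1)$ |

*Table 1: Widths of the network (1). The second row is new, and $C$ depends only on $d$.*

These lower bounds cannot follow from continuity alone. For multisets in the plane the threshold is about $4n$, while complex power sums use $2n$ features. For measures in $\mathbb R^4=\mathbb C^2$ it is about $10n$, while the complex construction of [10] uses $8n-2$.

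The main tool is a *collision theorem* (Theorem 3.4), which produces two inputs with equal moments from a rank condition on the derivatives of $f$. It rests on an explicit lattice construction, given in Appendix A.

**Functions that are not random.** Both of the economical examples above come from holomorphic functions. Section 4 shows that some structure of this kind is unavoidable. If a smooth $f$ is moment injective with $m\le(1-\varepsilon)2nr$, then at least $\varepsilon n/2$ independent combinations of its components solve one linear differential equation of order $O(1/\varepsilon)$.

**Implications for interpolation and tensor rank.** Exchanging the roles of data and weights, we show that in fixed dimension the memory capacity of a shallow network is asymptotic to its number of parameters (Corollary 5.1). The bound in [11] is about half of that. We also determine the leading term of the maximal Waring rank in four or more variables (Corollary 5.2), improving the bound of [12] by a factor of two.

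**Scope.** The results are asymptotic in $n$ for fixed $d$, and they do not determine the least $m$ over all continuous functions. The restrictions on $d$ in the collision theorem are needed. On the line, power sums attain the old lower bounds. For measures in the plane, generic projections of a monomial map to $\mathbb R^{4n-1}$ are moment injective on a small disc [10].

### 2.1 Notation

For a multi-index $\alpha$ we write $|\alpha|=\alpha_1+\dots+\alpha_d$, and use $x^\alpha$ and $\partial^\alpha$ as usual. Let

$$\Delta^d_s=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le s\},\qquad N_s=|\Delta_s^d|=\binom{s+d}{d}.$$

Smooth means $C^\infty$. A *regular zero* of a map is a zero at which its differential is surjective. Implied constants depend only on $d$.

## 3 Failure of moment injectivity below the witness bound

The upper bound in [1] uses the fact that neurons discriminate between measures. The lower bound uses an infinitesimal version of this property.

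**Definition 3.1.** Let $F(x;\theta)$ be smooth, with $x$ near $x_0\in\mathbb R^d$ and $\theta$ in a connected open set. We call $F$ *locally discriminatory at $x_0$* if the functions $\theta\mapsto\partial_x^\alpha F(x_0;\theta)$, for $|\alpha|\ge1$, are analytic and linearly independent.

**Proposition 3.2.** *The following families are locally discriminatory at $x_0$.*

1. *The neurons $\sigma(a\cdot h(x)+b)$, with parameters $(a,b)$, where $\sigma$ is analytic and non-polynomial, $h$ is smooth near $x_0$, and $Dh(x_0)$ is injective.*
2. *The Gaussians $\exp(-\|x-y\|^2/\tau^2)$, with parameters $(y,\tau)\in\mathbb R^d\times\mathbb R_{>0}$.*

*Proof.* Analyticity is clear. Suppose that a finite sum $\mathcal D=\sum c_\alpha\partial^\alpha|_{x_0}$ annihilates the family.

In the first case, differentiating in $a$ at $a=0$ gives $\sigma^{(|\beta|)}(b)\,\mathcal D(h^\beta)=0$ for all $\beta$ and $b$. No derivative of $\sigma$ vanishes identically, so $\mathcal D$ annihilates all polynomials in $h$. Some $d$ components of $h$ are local coordinates at $x_0$, and hence $\mathcal D=0$.

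In the second case, fix $\tau=1$, multiply by $e^{\|y\|^2}$, and differentiate in $y$ at $0$. This gives $\mathcal D(x^\beta e^{-\|x\|^2})=0$ for all $\beta$, so again $\mathcal D=0$. ∎

We now state the main result.

**Theorem 3.3.** *In each of the settings (S) and (P), there is a constant $C=C(d)$ such that the following holds whenever*

$$1\le m\le 2nr-Cn^{1-1/d}.$$

*Let $\sigma$ be analytic and non-polynomial. For Lebesgue almost every $A,b$, there is no nonempty open $\Omega\subseteq\mathbb R^d$ for which $\sigma(Ax+b)$ is moment injective on $\mathcal X_n(\Omega)$.*

*More generally, let $F$ be locally discriminatory at $x_0$. For almost every $\theta_1,\dots,\theta_m$, the function $f=(F(\cdot\,;\theta_j))_{j=1}^m$ fails to be moment injective on $\mathcal X_n(\Omega)$ for every neighborhood $\Omega$ of $x_0$.*

By Proposition 3.2, the second statement covers Gaussian features, and deep networks in which only the last layer is random.

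The theorem follows from a deterministic statement. Put

$$n_s=\Big\lfloor \frac{N_s}{2r}+Ks^{d-1}\Big\rfloor , \tag{2}$$

where $K=K(d)$ is the constant supplied by Theorem 3.5 below.

**Theorem 3.4 (Collision Theorem).** *Consider either setting. Let $U\subseteq\mathbb R^d$ be open and connected, and let $f:U\to\mathbb R^m$ be smooth, with $1,f_1,\dots,f_m$ linearly independent. Let $s\ge1$, $J\ge0$ and $x_1,\dots,x_J\in U$. Denote by $\kappa$ the codimension in $\mathbb R^m$ of*

$$\operatorname{span}\{\partial^\alpha f(x_j):1\le|\alpha|\le s,\ 1\le j\le J\}.$$

1. *If $n>Jn_s+\kappa$, then $f$ is not moment injective on $\mathcal X_n(U)$. Neither is any continuous function sufficiently close to $f$ in the uniform norm.*
2. *In setting (P), every vector in $\mathbb R^m$ is the moment of a signed measure on $U$ with at most $2(Jn_s+\kappa)$ atoms.*

The proof is in Appendix B.

*Proof of Theorem 3.3.* Let $s$ be the least integer with $N_s>m$. Then $s^d/d!\le N_{s-1}\le m$ and $N_s-N_{s-1}=O(s^{d-1})$. Consequently,

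$$n_s\le \frac m{2r}+O(m^{1-1/d}). \tag{3}$$

If $C$ is large enough, the assumption on $m$ gives $n>n_s$.

Since $F$ is locally discriminatory, the vectors $(\partial^\alpha_xF(x_0;\theta))_{1\le|\alpha|\le s}$ span $\mathbb R^{N_s-1}$ as $\theta$ varies. We can therefore choose $m$ of them that are independent. Thus some $m\times m$ minor of the matrix $(\partial_x^\alpha F(x_0;\theta_j))_{j,\alpha}$ is a nonzero analytic function of $(\theta_1,\dots,\theta_m)$. Its zero set has measure zero.

Outside this set, the derivatives of $f$ at $x_0$ of orders $1,\dots,s$ span $\mathbb R^m$. In particular, $1,f_1,\dots,f_m$ are independent on every ball around $x_0$. Theorem 3.4, with $J=1$ and $\kappa=0$, proves the second statement. The first follows by applying the second at every rational point $x_0$. ∎

### 3.1 More on the collision theorem

On a very small ball, a smooth function is close to its Taylor polynomial. It is thus natural to look for two multisets with equal power sums up to degree $s$. This is the real version of the multidimensional Prouhet–Tarry–Escott problem [15].

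Small solutions are easy to find, since $s+1$ points on a line suffice. But they need not survive the Taylor remainder. We need regular solutions, and these require at least as many unknowns as equations. The following theorem says that essentially no more are required.

**Theorem 3.5 (Regular zeros of power sums).** *There is $K=K(d)$ such that the following holds for all $s\ge1$, with $n_s$ as in (2).*

*In setting (S), for some $k\le n_s$, the map*

$$(x_i,y_i)_{i=1}^k\mapsto\Big(\sum_i x_i^\alpha-\sum_i y_i^\alpha\Big)_{1\le|\alpha|\le s}$$

*has a real regular zero.*

*In setting (P), for some $k\le2n_s$, the map*

$$(w_i,x_i)_{i=1}^k\mapsto\Big(\sum_i w_ix_i^\alpha\Big)_{|\alpha|\le s}$$

*has a real regular zero at which at most $n_s$ weights are nonnegative and at most $n_s$ are nonpositive.*

With twice as many points there is a standard argument: take a configuration at which the differential is surjective, and subtract it from itself. This doubling is the source of the factor of two in [11, 12].

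*Proof idea.* By placing atoms at widely different scales, we make each atom affect only a small box of exponents $\alpha$. For measures in $\mathbb R^3$, we tile the exponent lattice twice by $2\times2\times2$ cubes, with the second tiling shifted by $(1,1,1)$. We give the tilings opposite signs, so that they cancel.

The image of the differential contains the indicator of every face of every cube. Among three integers, two have the same parity, and it follows that every lattice point is the first corner of such a face. The differential is therefore surjective up to boundary effects, which a few extra atoms repair. Multisets require a different pattern, which already exists in the plane. Higher dimensions follow by induction. The details are in Appendix A.

The localization by scaling is the device behind Viro's patchworking [16] and Draisma's bounds on secant dimensions [17]. The parity argument is the perfect code $\{000,111\}$, and perfect codes were applied to secant varieties in [18]. The results of [17, 18] control the rank of the differential at a general point. Here we need that rank at a zero.

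## 4 Injectivity below the witness bound forces a differential equation

Using many base points in the collision theorem gives a statement about all smooth functions.

**Theorem 4.1.** *Consider either setting, and let $0<\varepsilon<1$. There is $s=O(1/\varepsilon)$ with the following property. Suppose that $f$ is smooth on a nonempty open set $\Omega$, takes values in $\mathbb R^m$ with $m\le(1-\varepsilon)2nr$, and is moment injective on $\mathcal X_n(\Omega)$. Then at least $\varepsilon n/2$ linearly independent linear combinations $g$ of its components satisfy one equation*

$$\sum_{1\le|\alpha|\le s}c_\alpha(x)\,\partial^\alpha g(x)=0$$

*on some ball, where the coefficients $c_\alpha$ are smooth and have no common zero.*

*Proof.* Restrict $f$ to a ball $U$. All inputs have the same mass, so we may discard components until $1,f_1,\dots,f_m$ are independent on $U$. By (2), there is $K'=K'(d)$ with

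$$\frac{n_s}{N_s-1}\le\frac1{2r}\Big(1+\frac{K'}s\Big)\qquad\text{for all }s\ge1.$$

Take $s=\lceil2K'/\varepsilon\rceil$, and let $V_0$ be the span of the components.

Given $V_{j-1}$, look for $x_j\in U$ at which $g\mapsto(\partial^\alpha g(x_j))_{1\le|\alpha|\le s}$ maps $V_{j-1}$ onto $\mathbb R^{N_s-1}$. If there is one, let $V_j$ be the kernel of this map. The process stops after $J\le m/(N_s-1)$ steps. For the chosen points, the codimension in Theorem 3.4 is $\kappa=\dim V_J$. Since $f$ is moment injective,

$$n\le Jn_s+\kappa\le(1-\varepsilon)(1+\varepsilon/2)\,n+\kappa .$$

Hence $\kappa\ge\varepsilon n/2$.

At every point of $U$, the derivative map on $V_J$ fails to be surjective. Near a point where its rank is maximal, the rank is constant. There the orthogonal complement of its image has a smooth nonvanishing section $(c_\alpha(x))$, which gives the equation. ∎

The order $s$ does not depend on $n$, while the number of solutions grows linearly in $n$. For complex power sums, one such equation is Laplace's.

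## 5 Applications: Interpolation and Waring Rank

### 5.1 Interpolation by shallow networks

A smooth model that fits all label vectors on $m$ data points needs at least $m$ parameters, by Sard's theorem. Madden and Thrampoulidis [11] showed that shallow networks with smooth activations achieve this on generic data with roughly $2m$ parameters. In fixed dimension, $m+o(m)$ suffice.

**Corollary 5.1.** *Consider networks $g(z)=\sum_{i=1}^kw_i\sigma(a_i\cdot z+b_i)$ on $\mathbb R^p$, with $p$ fixed. In each case below, for almost every $z_1,\dots,z_m$ and every $y\in\mathbb R^m$, some such network satisfies $g(z_j)=y_j$ for all $j$.*

1. *The activation is tanh, the sigmoid or SiLU, $p\ge2$, and $k=\frac m{p+2}+O(m^{1-1/(p+1)})$.*
2. *The activation is any analytic non-polynomial function, $p\ge3$, and $k=\frac m{p+1}+O(m^{1-1/p})$. Here all biases can be fixed at one value that depends only on $\sigma$.*

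*Proof.* Regard the neurons as atoms and the data points as parameters.

In the second case, choose $b_0$ at which no derivative of $\sigma$ vanishes. This is possible because each derivative has countably many zeros. Let $F(a;z)=\sigma(a\cdot z+b_0)$ and $d=p$. The derivatives at $a=0$ are $\sigma^{(|\alpha|)}(b_0)z^\alpha$, so $F$ is locally discriminatory.

In the first case, let $F((a,b);z)=\sigma(a\cdot z+b)$ and $d=p+1$. Write $z=(t,z')$ with $t\in\mathbb R$. At $(a,b)=(e_1,0)$ we have $\partial_a^\alpha\partial_b^\beta F=z^\alpha\sigma^{(|\alpha|+\beta)}(t)$. A nontrivial linear relation among these functions would give

$$\sum_{l\le L}P_l(t,z')\,\sigma^{(l)}(t)=0$$

with polynomials $P_l$ and $P_L\ne0$. Fix $z'$ with $P_L(\cdot,z')\ne0$. Each of the three activations is meromorphic on $\mathbb C$ with infinitely many poles. At each pole, $\sigma^{(L)}$ has a pole of higher order than all lower derivatives, so $P_L(\cdot,z')$ must vanish there. This is impossible, and $F$ is again locally discriminatory.

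In both cases, as in the proof of Theorem 3.3, the function $f=(F(\cdot\,;z_j))_j$ almost surely satisfies the hypothesis of Theorem 3.4 with $J=1$ and $\kappa=0$. Part 2 of that theorem represents $y$ with at most $2n_s$ neurons, and (3) gives the stated bounds. ∎

### 5.2 Maximal Waring rank

The *Waring rank* of a form of degree $s$ is the least number of $s$-th powers of linear forms of which it is a linear combination. In $d+1$ variables and for $s\ge5$, a generic complex form has rank $\lceil N_s/(d+1)\rceil$ [14]. Every real or complex form has rank at most twice that [12].

For binary forms, the maximal rank is $s$, about twice the generic rank. For complex ternary forms it is $s^2/4+O(s)$ [13], about $3/2$ times the generic rank. To our knowledge, the leading term was not known in more variables.

**Corollary 5.2.** *Fix $d\ge3$. Over $\mathbb R$ and over $\mathbb C$, the maximal Waring rank of a form of degree $s$ in $d+1$ variables is*

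$$\frac1{d+1}\binom{s+d}{d}+O(s^{d-1}).$$

*Proof.* The lower bound is the parameter count. For the upper bound, the coefficients of $\sum_iw_i(z_0+x_i\cdot z)^s$ are the sums $\sum_iw_ix_i^\alpha$, multiplied by fixed multinomial coefficients. By Theorem 3.5, the map from $(w_i,x_i)_{i=1}^k$ to this form has a regular zero for some $k\le2n_s$. That zero is also regular over $\mathbb C$. Over either field, the image therefore contains a neighborhood of the origin. The image is closed under scaling, so it contains every form. ∎

## 6 Conclusion

For multisets in dimension at least two and measures in dimension at least three, the finite witness theorem gives the true width of random analytic networks up to lower-order terms. A smooth function that does substantially better must have many features satisfying a common differential equation.

Two questions remain. The first is the exact location of the threshold within the window of size $O(n^{1-1/d})$. The second is whether some differential equation allows a constant-factor saving for point clouds in $\mathbb R^3$, as the Cauchy–Riemann equations do in the plane.

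## A Regular zeros of power sums

In this appendix we prove Theorem 3.5. Sections A.1–A.4 solve a model problem, in which each atom affects a bounded box of exponents, up to an error of boundary size. Section A.5 removes the error and returns to power sums.

### A.1 Definitions

Write $\Delta=\Delta_s^d$, and regard vectors in $\mathbb R^\Delta$ as functions of $\alpha$. Write $r(d)$ for $r$ when the dimension varies.

An *amplitude* is a constant function of $\alpha$ in setting (P), and a linear form $\ell(\alpha)=\xi\cdot\alpha$ in setting (S). Constants will become weights. Linear forms will become the displacements between pairs of nearby points.

For each coordinate $a$, we fix a family of integer intervals, called *windows*. With $j$ ranging over $\mathbb Z_{\ge0}$, they are:

- $\{j,j+1\}$ in setting (P), for $a\le3$;
- $\{2j,2j+1,2j+2\}$ in setting (S), for $a\le2$;
- $\{j\,r(a),\dots,(j+1)r(a)-1\}$ for all remaining $a$.

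The windows of one coordinate cover $\mathbb Z_{\ge0}$, and two of them share at most an endpoint. A *box* is a product of $d$ windows, one for each coordinate. Its cardinality is bounded in terms of $d$.

A *term* is a triple $(Q,\ell,x)$ consisting of a box, an amplitude and a point $x\in(\mathbb R\setminus\{0\})^d$. Its vector is

$$\alpha\mapsto\mathbf 1_Q(\alpha)\,\ell(\alpha)\,x^\alpha .$$

A *system* is a finite list of terms. We associate four objects with it.

- Its *sum* is the sum of the vectors of its terms.
- Its *tangent space* $T\subseteq\mathbb R^\Delta$ is the image of the differential of the sum with respect to all amplitudes and points. Each term contributes the vectors $\mathbf 1_Q\ell' x^\alpha$, for all amplitudes $\ell'$, and the vectors $\mathbf 1_Q\alpha_a\ell x^\alpha$, for $a\le d$.
- Its *value space* $E\subseteq\mathbb R^\Delta$ is spanned by the vectors $\mathbf 1_Qx^\alpha$ and $\mathbf 1_Q\ell x^\alpha$ of its terms.
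- Its *size* is the number of terms in setting (S). In setting (P), it is the larger of the number of terms with $\ell\ge0$ and the number with $\ell\le0$.

**Proposition A.1.** *For every $s\ge0$ there are $r$ systems, with nonzero amplitudes and with boxes contained in $\Delta$, such that:*

1. *each system has size at most $|\Delta|/(2r)$;*
2. *each sum is supported on $O((s+1)^{d-1})$ exponents;*
3. *each tangent space has codimension $O((s+1)^{d-1})$;*
4. *the sum of the $r$ value spaces has codimension $O((s+1)^{d-1})$.*

Theorem 3.5 uses only one of these systems. The others, together with property 4, are needed for the induction on $d$.

Call $\alpha$ *interior* if $\alpha+\{-2,\dots,2\}^d\subseteq\Delta$. All but $O((s+1)^{d-1})$ points of $\Delta$ are interior.

### A.2 Measures in dimension three

Here $r=4$. Split $\{0,1\}^3$ into four pairs $\{u,\bar u\}$, where $\bar u=(1,1,1)-u$. For each pair we define a system. Its boxes are the cubes $Q_\lambda=\lambda+\{0,1\}^3$ contained in $\Delta$ for which $\lambda\equiv u$ or $\lambda\equiv\bar u$ modulo 2. The amplitude is $+1$ in the first case and $-1$ in the second. All points $x$ equal $(1,1,1)$.

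Cubes of the same sign are disjoint, so there are at most $|\Delta|/8$ of each sign. Each interior exponent lies in exactly one cube of each sign, so the sum vanishes there. This proves properties 1 and 2.

The tangent space contains every affine function on each cube, extended by zero. In particular, it contains the indicators of the six faces of each cube. Let $\alpha$ be interior. Two coordinates of $\alpha-u$, say $b$ and $c$, have the same parity. Let $a$ be the third coordinate. One of $\alpha$ and $\alpha-e_a$ is congruent to $u$ or to $\bar u$. Hence the square

$$\{\alpha,\ \alpha+e_b,\ \alpha+e_c,\ \alpha+e_b+e_c\}$$

is a face of a cube of the system. Its lexicographically first point is $\alpha$. Vectors with distinct first nonzero positions are linearly independent, so $\dim T$ is at least the number of interior exponents. This proves property 3.

Finally, for every interior $\alpha$, the cube $Q_\alpha$ belongs to one of the four systems. Its indicator lies in the value space of that system and has first nonzero position $\alpha$. This proves property 4.

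### A.3 Multisets in dimension two

Here $r=2$. Let $\Lambda$ be the set of $\lambda$ with both coordinates odd for which the box $Q_\lambda=\lambda+\{-1,0,1\}^2$ is contained in $\Delta$. Define

$$\ell_\lambda(\alpha)=\lambda_1\alpha_2-\lambda_2\alpha_1 .$$

Both systems consist of the terms $(Q_\lambda,\ell_\lambda,x)$ for $\lambda\in\Lambda$. In the first $x=(1,1)$, and in the second $x=(-1,1)$.

The squares $R_\lambda=\lambda+\{-1,0\}^2$, for $\lambda\in\Lambda$, are disjoint and cover the interior exponents. Thus

$$|\Delta|-O(s+1)\le4|\Lambda|\le|\Delta|,$$

which gives property 1.

For interior $\alpha$, the reflection $\lambda\mapsto2\alpha-\lambda$ permutes the centers of the boxes containing $\alpha$. Moreover, $\ell_{2\alpha-\lambda}(\alpha)=-\ell_\lambda(\alpha)$. Hence both sums vanish at $\alpha$, which gives property 2.

For the remaining properties we use the following observation. Suppose that for each $\lambda$ in a subset of $\Lambda$, we have four vectors supported on $Q_\lambda$ whose restrictions to $R_\lambda$ are independent. Then all these vectors are independent. Indeed, given a nontrivial relation, take a $\lambda$ that occurs in it with $|\lambda|$ minimal. Any other box meeting $R_\lambda$ has its center in $\lambda-\{0,2\}^2$, so it does not occur in the relation. Restricting the relation to $R_\lambda$ gives a contradiction.

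Consider the tangent space of the first system. On $Q_\lambda$ it contains the function $\alpha_1$, and the product of $\ell_\lambda$ with any affine function. The values of $\ell_\lambda$ on $R_\lambda$ are

$$\ell_\lambda(\lambda)=0,\quad \ell_\lambda(\lambda-e_1)=\lambda_2,\quad \ell_\lambda(\lambda-e_2)=-\lambda_1,\quad \ell_\lambda(\lambda-e_1-e_2)=\lambda_2-\lambda_1 .$$

If $\lambda_1\ne\lambda_2$, the last three values are nonzero, and they are taken at three non-collinear points. The products therefore give every function on $R_\lambda$ that vanishes at $\lambda$. The function $\alpha_1$ does not vanish at $\lambda$, and supplies the fourth dimension. Only $O(s+1)$ centers have $\lambda_1=\lambda_2$, so the observation gives property 3. The tangent space of the second system is obtained by multiplying by $(-1)^{\alpha_1}$, so it has the same dimension.

On $Q_\lambda$, the two value spaces together contain $1$, $\ell_\lambda$, and their products with $(-1)^{\alpha_1}$. On $R_\lambda$, sums and differences of these give $1$ and $\ell_\lambda$ on each of the two columns separately. The two values of $\ell_\lambda$ in a column differ by $\lambda_1\ne0$. We thus obtain every function on $R_\lambda$, and the observation gives property 4.

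### A.4 Raising the dimension

Assume Proposition A.1 in dimension $d$, and write $r=r(d)$. The windows $I$ of coordinate $d+1$ are disjoint and have $r+1=r(d+1)$ elements. Consider the *slabs*

$$\Delta^d_{s-\max I}\times I,\qquad \max I\le s .$$

They are disjoint subsets of $\Delta_s^{d+1}$, and they contain every exponent of total degree at most $s-r$. So they miss only $O((s+1)^d)$ exponents. There are at most $s+1$ slabs. It therefore suffices to construct $r+1$ systems on each slab that satisfy properties 1–4 there with errors $O((s+1)^{d-1})$, and then take unions over the slabs.

Fix a slab $\Gamma\times I$. By induction there are systems $\mathcal G_1,\dots,\mathcal G_r$ on $\Gamma$, with tangent spaces $T_i$ and value spaces $E_i$. Let $\delta=O((s+1)^{d-1})$ bound all the errors in properties 2–4.

For $p>0$, put $v_p=(p^j)_{j\in I}$ and $v_p'=(jp^j)_{j\in I}$. The *lift of $\mathcal G_i$ at $p$* replaces each term $(Q,\ell,x)$ by $(Q\times I,\ell,(x,p))$. Its sum is the old sum tensored with $v_p$, and its value space is $E_i\otimes v_p$. Its tangent space contains

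$$T_i\otimes v_p+E_i\otimes v'_p. \tag{4}$$

To verify the second summand, note that differentiation in $p$ gives $(\mathbf 1_Q\ell x^\alpha)\otimes v_p'$. In setting (P) this suffices, because $\ell$ is a nonzero constant. In setting (S), the new amplitude $\ell'=\alpha_{d+1}$ gives the remaining vector $(\mathbf 1_Qx^\alpha)\otimes v_p'$.

For $l=1,\dots,r+1$, let $\mathcal H_l$ be the union over $i=1,\dots,r$ of the lifts of $\mathcal G_i$ at $p=i+l$. We check the four properties.

1. The size of $\mathcal H_l$ is at most $r\cdot\frac{|\Gamma|}{2r}=\frac{|\Gamma\times I|}{2(r+1)}$.

2. Its sum is supported on at most $r(r+1)\delta$ exponents.

3. For each $i$, the vectors $v_{1+l},\dots,v_{r+l},v'_{i+l}$ form a basis of $\mathbb R^I$. Indeed, a vector orthogonal to them is the coefficient list of a polynomial $z^{\min I}q(z)$ with $\deg q\le r$, where $q$ has $r$ distinct roots, one of them double. This forces $q=0$.

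   Now adjoin at most $r\delta$ vectors to the tangent space, so that it contains $\mathbb R^\Gamma\otimes v_{i+l}$ for all $i$. By (4), the enlarged space contains $E_i\otimes\mathbb R^I$ for all $i$, so its codimension is at most $(r+1)\delta$. The original codimension is therefore at most $(2r+1)\delta$.

4. For each $i$, the vectors $v_{i+1},\dots,v_{i+r+1}$ form a basis of $\mathbb R^I$, by the Vandermonde determinant. The value spaces of $\mathcal H_1,\dots,\mathcal H_{r+1}$ therefore add up to $(\sum_iE_i)\otimes\mathbb R^I$, which has codimension at most $(r+1)\delta$.

This completes the proof of Proposition A.1. ∎

### A.5 Proof of Theorem 3.5

We use one standard fact. If polynomial maps $\Phi_t$ of bounded degree converge coefficientwise to $\Phi$, and $z$ is a regular zero of $\Phi$, then $\Phi_t$ eventually has a regular zero $z_t$, with $z_t\to z$. This is the implicit function theorem, with the coefficients as parameters.

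Let $\Delta'=\Delta$ in setting (P). In setting (S), let $\Delta'=\Delta\setminus\{0\}$, noting that sums and tangent vectors vanish at $\alpha=0$.

**Step 1: repairing the errors.** Take one system from Proposition A.1. By properties 2 and 3, there is a set $B\subseteq\Delta'$ of $O(s^{d-1})$ exponents that contains the support of the sum and satisfies $T+\mathbb R^B=\mathbb R^{\Delta'}$.

For $\beta\in B$, choose a box $Q=\prod_a I_a$ containing $\beta$. It need not lie inside $\Delta$. The functions $x^\alpha$, with $x\in\prod_a\{1,\dots,|I_a|\}$, form a basis of $\mathbb R^Q$, again by the Vandermonde determinant. So there are numbers $c_x$ with

$$\sum_xc_x\mathbf 1_Qx^\alpha=\mathbf 1_{\{\beta\}}.$$

Let $\ell_0=1$ in setting (P) and $\ell_0(\alpha)=\alpha_1+\dots+\alpha_d$ in setting (S). In both cases $\ell_0(\beta)\neq0$. The terms $(Q,\tau c_x\ell_0,x)$ add up to $\tau\ell_0(\beta)\mathbf 1_{\{\beta\}}$. Append them to the system, with $\tau$ chosen to cancel the sum at $\beta$. Varying $\tau$ shows that $\mathbf 1_{\{\beta\}}$ lies in the new tangent space, even if the chosen value is $\tau=0$.

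Doing this for every $\beta\in B$ adds $O(s^{d-1})$ terms. For a suitable $K(d)$, the resulting system $(Q_i,\ell_i,x_i)_{i=1}^k$ has size at most $n_s$. Its amplitudes and points form a regular zero of

$$\Phi\big((\ell_i,x_i)_i\big)=\Big(\sum_i\mathbf 1_{Q_i}(\alpha)\,\ell_i(\alpha)\,x_i^\alpha\Big)_{\alpha\in\Delta'} .$$

**Step 2: removing the boxes.** Define

$$\omega(\alpha)=\sum_{a=1}^d\ \sum_{b}\max(\alpha_a-b,0),$$

where $b$ runs over the endpoints of the windows of coordinate $a$. Each inner sum is convex in $\alpha_a$, is affine on each window, and has a kink at each endpoint. Hence for each $i$ there is an affine function $\omega_i(\alpha)=c_i+\gamma_i\cdot\alpha$ such that $\omega_i\le\omega$, with equality at a lattice point exactly when that point lies in $Q_i$. As $t\to\infty$, the maps

$$\Phi_t\big((\ell_i,x_i)_i\big)=\Big(\sum_it^{\omega_i(\alpha)-\omega(\alpha)}\,\ell_i(\alpha)\,x_i^\alpha\Big)_{\alpha\in\Delta'}$$

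converge coefficientwise to $\Phi$. For large $t$, the map $\Phi_t$ therefore has a regular zero close to that of $\Phi$.

Multiply the output indexed by $\alpha$ by $t^{\omega(\alpha)}$, and take $t^{c_i}\ell_i$ and $(t^{\gamma_{ia}}x_{ia})_{a\le d}$ as new variables. These invertible rescalings turn $\Phi_t$ into

$$\Psi\big((\ell_i,x_i)_i\big)=\Big(\sum_i\ell_i(\alpha)\,x_i^\alpha\Big)_{\alpha\in\Delta'} .$$

So $\Psi$ has a regular zero.

In setting (P), $\Psi$ is the map in Theorem 3.5. The small perturbation and the positive rescalings preserve the sign of every nonzero weight. Hence at most $n_s$ weights are nonnegative and at most $n_s$ are nonpositive, as required.

**Step 3: passing to multisets.** In setting (S), write $\ell_i(\alpha)=\xi_i\cdot\alpha$, and put $x_i(\epsilon)=\big((1+\epsilon\xi_{ia})x_{ia}\big)_{a\le d}$. As $\epsilon\to0$,

$$\frac1\epsilon\sum_i\big(x_i(\epsilon)^\alpha-x_i^\alpha\big)\longrightarrow\sum_i(\xi_i\cdot\alpha)\,x_i^\alpha$$

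coefficientwise, as polynomials in $(\xi_i,x_i)_i$. For small $\epsilon>0$, the map on the left therefore has a regular zero. Up to the factor $1/\epsilon$, it is the map in Theorem 3.5 composed with $(\xi_i,x_i)_i\mapsto(x_i(\epsilon),x_i)_i$. By the chain rule, the map in Theorem 3.5 has a regular zero as well. ∎

## B Proof of the collision theorem

In this appendix, implied constants may depend on $f$, $s$ and the chosen points, but not on $\epsilon$ or $y$.

**Step 1: prescribing power sums.** By Theorem 3.5 and the implicit function theorem, the power-sum map has a continuous right inverse near the origin. Thus, for all small $u=(u_\alpha)_{1\le|\alpha|\le s}$, there are nonnegative measures $\rho_u^+$ and $\rho_u^-$ of equal mass with

$$\int x^\alpha\,d(\rho^+_u-\rho^-_u)=u_\alpha,\qquad 1\le|\alpha|\le s. \tag{5}$$

In setting (S), they are multisets of at most $n_s$ points. In setting (P), we prescribe the value zero at $\alpha=0$ and take $\rho_u^\pm=\sum_i\max(\pm w_i,0)\delta_{x_i}$. By the sign condition in Theorem 3.5, each of these has at most $n_s$ atoms. In both settings, the points and weights are bounded and depend continuously on $u$.

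**Step 2: approximately prescribing moments of $f$.** Since $U$ is connected and $1,f_1,\dots,f_m$ are independent, the directional derivatives of $f$ over all of $U$ span $\mathbb R^m$. We can therefore choose points $z_1,\dots,z_\kappa\in U$ and directions $\xi_1,\dots,\xi_\kappa$ such that the linear map

$$L(v)=\sum_{j=1}^J\sum_{1\le|\alpha|\le s}v_{j\alpha}\frac{\partial^\alpha f(x_j)}{\alpha!}+\sum_{l=1}^\kappa v_l\,Df(z_l)\xi_l$$

is onto $\mathbb R^m$. Fix a linear right inverse $y\mapsto v(y)$.

Let $y$ range over the closed unit ball $\mathbb B\subset\mathbb R^m$. For small $\epsilon>0$, set

$$\eta=\epsilon^{s+1/2},\qquad u_j=\big(\eta\,\epsilon^{-|\alpha|}v_{j\alpha}(y)\big)_{\alpha}.$$

Then $u_j=O(\epsilon^{1/2})$, so Step 1 applies. Let $\rho_j^\pm$ be the image of $\rho^\pm_{u_j}$ under $x\mapsto x_j+\epsilon x$, and define

$$\mu_y^+=\sum_j\rho_j^++\sum_l\delta_{z_l+\eta v_l(y)\xi_l},\qquad \mu_y^-=\sum_j\rho_j^-+\sum_l\delta_{z_l}.$$

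These measures are supported in $U$ and have equal masses, which are bounded uniformly in $y$. Each has at most $Jn_s+\kappa$ atoms, counted with multiplicity in setting (S). Taylor's theorem and (5) give

$$\hat f(\mu_y^+)-\hat f(\mu_y^-)=\eta\,L(v(y))+O(\epsilon^{s+1})+O(\eta^2).$$

Hence the continuous map $G(y)=\eta^{-1}\big(\hat f(\mu_y^+)-\hat f(\mu_y^-)\big)$ satisfies $G(y)=y+O(\epsilon^{1/2})$.

All the supports lie within $O(\epsilon)$ of a fixed finite set. We may thus fix $\epsilon$ so small that $\|G(y)-y\|\le1/3$ on $\mathbb B$, and that some open ball $U'\subset U$ misses all the supports.

**Step 3: exact equality.** A continuous map $H:\mathbb B\to\mathbb R^m$ with $\|H(y)-y\|\le1$ has a zero, by Brouwer's fixed point theorem applied to $y\mapsto y-H(y)$.

Taking $H=G-c$ shows that $G$ attains every $c$ with $\|c\|\le2/3$. Scalar multiples of the signed measures $\mu_y^+-\mu_y^-$ therefore have every vector of $\mathbb R^m$ as a moment. This proves part 2.

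For part 1, choose distinct $z^+,z^-\in U'$ with $\|f(z^+)-f(z^-)\|\le\eta/3$, and put $\nu_y^\pm=\mu_y^\pm+\delta_{z^\pm}$. These two measures have equal positive mass. They are distinct for every $y$, because only $\nu_y^+$ has an atom at $z^+$.

If $g$ is continuous and uniformly close enough to $f$, then

$$H(y)=\eta^{-1}\big(\hat g(\nu_y^+)-\hat g(\nu_y^-)\big)$$

satisfies $\|H(y)-y\|\le1$. So $\hat g(\nu_y^+)=\hat g(\nu_y^-)$ for some $y$. Each of the two measures has at most $Jn_s+\kappa+1\le n$ atoms. In setting (S), add the same points to both until they have exactly $n$. In setting (P), divide both by their common mass. This gives two distinct elements of $\mathcal X_n(U)$ with the same moment. ∎
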